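# Doubly exponential cost of ensemble tracking feedback over long time horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence on the time horizon $T$ of the ensemble Riccati tracking feedback of Guth, Kunisch, and Rodrigues is determined, for identity weights in the cost. The nominal system is stabilizable, has a simple dominant eigenvalue with real part $\omega>0$, and has finitely many smooth actuators satisfying a rank condition. The training operators and the true one are bounded perturbations of it, of small size $\delta$, with a common growth bound of rate $\omega$. With $\eta=\delta e^{\omega T}$, the worst-case excess cost is bounded above and below by expressions of the form $C(\delta^2+\eta^4e^{C\sqrt\eta})$, uniformly in the number $N\ge2$ of training parameters. For $N=1$ it is of order $\delta^2$. A planar example has doubly exponential cost for every fixed ensemble containing two distinct parameters. The exact doubly exponential rate of the expected cost is also found for underactuated finite-dimensional systems, sampled from a positive continuous density on a bounded open set containing exponentially unstable matrices.

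## 1. Introduction

We study linear control systems
$$
\dot y=\mathcal A_\sigma y+Bu,\qquad y(0)=y_\circ, \tag{1.1}
$$
on a time interval $[0,T]$, where the parameter $\sigma$ is not known. Here $\mathcal A_\sigma$ generates a $C_0$-semigroup on a real separable Hilbert space $H$, the input takes values in $U=\mathbb R^m$, and $B\in\mathcal L(U,H)$. The state should follow a continuous target $g$, and performance is measured by
$$
\mathcal J(y,u)=\int_0^T\big(|y-g|^2+|u|^2\big)\,dt+|y(T)-g(T)|^2 .
$$

Guth, Kunisch, and Rodrigues [7] proposed a feedback that does not use $\sigma$. They choose training parameters $\varSigma=(\sigma_i)_{i=1}^N$ and drive the corresponding $N$ systems by a common input. The mean cost is minimized through a Riccati equation, and the resulting law is evaluated with all $N$ systems placed at the measured state.

Let $R_T$ be the cost of this feedback on (1.1) minus the optimal cost for known $\sigma$. For parabolic systems, [7, Cor. 3.5] bounds $R_T$ by a constant times the distance between the training operators and the true one. That constant contains norms of the Riccati operator and of the closed-loop trajectory itself. We ask how small such a bound can be made.

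Consider a stabilizable nominal system with a simple dominant eigenvalue of real part $\omega>0$, whose actuators are smooth and satisfy a rank condition (Assumption 3.1). Let the training operators and the true one be bounded perturbations of it, of norm at most $\delta$, with a common growth bound of rate $\omega$. Denote by $\mathcal R_N(\delta,T)$ the supremum of $R_T$ over these operators and over data $(y_\circ,g)$ of norm at most one. For small $\delta$, all $T\ge1$, and all $N\ge2$, we prove
$$
c\big(\delta^2+\eta^4e^{c\sqrt\eta}\big)\le\mathcal R_N(\delta,T)\le C\big(\delta^2+\eta^4e^{C\sqrt\eta}\big),\qquad \eta=\delta e^{\omega T}, \tag{1.2}
$$
with constants independent of $\delta$, $T$, and $N$.

Thus the worst-case excess cost is small exactly when $\delta e^{\omega T}$ is small. Beyond this threshold it is doubly exponential in $T$. By comparison, the zero input costs $O(e^{2\omega T})$, and a feedback trained on a single parameter has excess cost $O(\delta^2)$ for all $T$.

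The ensembles attaining (1.2) depend on $T$, but the doubly exponential growth does not require such a choice. In a planar system with a scalar parameter, it occurs for every fixed ensemble with two distinct members (Theorem 4.1). It also occurs in expectation for underactuated finite-dimensional systems sampled from a positive continuous density on a bounded open set. There, for fixed $N\ge2$, the quantity $T^{-1}\log\log\mathbb E R_T$ tends to half the supremum of the spectral abscissas, provided this is positive (Theorem 4.2). Both results are for $g=0$ and any $y_\circ\ne0$.

### 1.1. Related literature

The closest works are [7] and its infinite-horizon counterpart [8]. The latter gives sufficient conditions for stabilization, and suboptimality estimates, in terms of the Riccati solution of the extended system. We know of no earlier lower bound on the growth in $T$ of the cost of these feedbacks, nor of an upper bound that is sharp in $T$ and uniform in $N$.

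The construction is a form of open-loop feedback control in the sense of Dreyfus [5], in which the distribution of the parameter is never updated. Convergence rates for sampled open-loop problems are given in [12]. The recent works [2, 3] instead optimize a shared feedback directly, and our lower bounds do not concern those designs.

For a single training model, the quadratic order in the model error is the certainty equivalence rate of Mania, Tu, and Recht [11], proved there in discrete time. Lower bounds that are exponential in the state dimension are known for learning to control [13]. In the present work the nominal system is fixed, and the loss comes from the ensemble design.

Several classical ideas enter the proofs. Lemma 2.1 was suggested by Kalman's return difference inequality [9]. Lemma 2.2 uses Goh's transformation [6]. The square root in Lemmas 2.2 and 2.3 is familiar from root loci of relative degree two. The decay estimate in Lemma 3.2 follows Datko [4]. The gap in Lemma 3.3 is the expected value of perfect information of stochastic programming; see [10].

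### 1.2. Contents and notation

Section 2 recalls the feedback and gives three general lemmas. The bounds (1.2) are proved in Section 3; see Corollary 3.7. Section 4 treats fixed and random training parameters.

We write $|\cdot|$ for the norms of $H$ and $U$ and for operator norms. On a time interval $[0,\tau]$, the norm and scalar product of $L^2$ are $\|\cdot\|$ and $(\cdot,\cdot)$. For continuous functions we set
$$
[y,w]_\tau=\int_0^\tau\langle y,w\rangle\,dt+\langle y(\tau),w(\tau)\rangle,\qquad [y]_\tau^2=[y,y]_\tau .
$$
The mean $\frac1N\sum_{i=1}^N$ is denoted by $\operatorname{av}$, and an ensemble may contain repeated parameters. For a quadratic form $V$, the associated symmetric bilinear form is $V(\cdot\,;\cdot)$. Solutions are mild solutions. The positive constants $c$ and $C$ may change from line to line.

## 2. The ensemble feedback and its closed loop

### 2.1. Optimal values and the feedback

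For $\tau>0$ and a datum $\zeta=(z,g)\in H\times\mathcal C([0,\tau];H)$, put $|\zeta|^2=|z|^2+[g]_\tau^2$ and
$$
V_\varSigma^\tau(\zeta)=\min_u\big\{\|u\|^2+\operatorname{av}[y_i-g]_\tau^2\big\},\qquad \dot y_i=\mathcal A_{\sigma_i}y_i+Bu,\quad y_i(0)=z. \tag{2.1}
$$
We write $V_\varSigma^\tau(z)$ if $g=0$, and use the subscript $\sigma$ if $\varSigma=(\sigma)$.

This is a linear least-squares problem, so $V_\varSigma^\tau$ is a nonnegative quadratic form. If $(u^*,y_i^*)$ is the minimizer, every admissible $(u,y_i)$ satisfies
$$
\|u\|^2+\operatorname{av}[y_i-g]_\tau^2-V_\varSigma^\tau(\zeta)=\|u-u^*\|^2+\operatorname{av}[y_i-y_i^*]_\tau^2 . \tag{2.2}
$$
For $a\in U$, let $(u^a,x_i^a)$ be the minimizer for the datum $(Ba,0)$. By orthogonality, every $(u,y_i)$ admissible in (2.1) satisfies
$$
V_\varSigma^\tau\big((Ba,0);(z,g)\big)=(u^a,u)+\operatorname{av}[x_i^a,y_i-g]_\tau . \tag{2.3}
$$

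By [7, Thm. 2.1 and Sect. 2.3], the ensemble feedback is $-B^*$ applied to the gradient in $z$ of one half of the remaining optimal cost. That is, the input is $u(t)=F_\varSigma(t,y(t))$, where
$$
\langle F_\varSigma(t,z),a\rangle=-V_\varSigma^{T-t}\big((Ba,0);(z,g(t+\cdot))\big). \tag{2.4}
$$
We split it as
$$
F_\varSigma(t,z)=-K_\varSigma(T-t)z+f_\varSigma(t).
$$
In the notation of [7], our gain $K_\varSigma(\tau)$ is $\mathbf B^*\boldsymbol\Pi_\varSigma(\tau)\mathcal E$. Note that
$$
\langle K_\varSigma(\tau)Ba,a\rangle=V_\varSigma^\tau(Ba)\ge0. \tag{2.5}
$$

Let $y$ solve (1.1) with this input. The standard completion of squares for a single system (see [1, Part IV, Ch. 1]) gives
$$
R_T:=\mathcal J(y,u)-V_\sigma^T(y_\circ,g)=\int_0^T|F_\varSigma(t,y(t))-F_\sigma(t,y(t))|^2\,dt. \tag{2.6}
$$
This identity extends from smooth to continuous targets by density.

### 2.2. Initial states in the range of the control operator

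The optimal cost from $Ba$ can be large. The following lemma shows that its state part stays bounded, whatever the horizon and the ensemble size. The extended system need not be stabilizable.

**Lemma 2.1.** *Let $\operatorname{ran}B\subset\mathcal D(\mathcal A_{\sigma_i})$ for all $i$. Assume that all solutions of $\dot w=\mathcal A_{\sigma_i}w+Bv$, $w(0)=0$, satisfy*
$$
[\mathcal A_{\sigma_i}w]_\tau^2\le C_1\big([w]_\tau^2+\|v\|^2\big). \tag{2.7}
$$
*Then $\operatorname{av}[x_i^a]_\tau^2\le C|a|^2$, where $C$ depends only on $C_1$ and $|B|$.*

*Proof.* For $k\ge1$ define $v$ and $w_i$ by
$$
\dot v=k(u^a-v),\quad v(0)=ka,\qquad \dot w_i=k(x_i^a-w_i),\quad w_i(0)=0.
$$
Convolution with $ke^{-kt}$ commutes with convolution with the semigroup. Hence $\dot w_i=\mathcal A_{\sigma_i}w_i+Bv$, and (2.3) with zero datum gives
$$
(u^a,v)+\operatorname{av}[x_i^a,w_i]_\tau=0.
$$
From $u^a=v+\dot v/k$ and $x_i^a=w_i+\dot w_i/k$ we find
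$$
(u^a,v)=\|v\|^2+\frac{|v(\tau)|^2}{2k}-\frac k2|a|^2,\qquad
[x_i^a,w_i]_\tau\ge\frac12[w_i]_\tau^2-\frac{|\dot w_i(\tau)|^2}{2k^2}.
$$
Estimating $\dot w_i(\tau)$ by (2.7), we arrive at
$$
\frac k2|a|^2\ge\Big(1-\frac{C_1}{k^2}\Big)\|v\|^2+\Big(\frac12-\frac{C_1}{k^2}\Big)\operatorname{av}[w_i]_\tau^2+\Big(\frac1{2k}-\frac{|B|^2}{k^2}\Big)|v(\tau)|^2 .
$$
Fix $k$ with $k^2\ge4C_1$ and $k\ge4|B|^2$. Then $[v]_\tau^2+\operatorname{av}[w_i]_\tau^2\le C|a|^2$. The claim follows from $x_i^a=w_i+(\mathcal A_{\sigma_i}w_i+Bv)/k$ and (2.7). ∎

### 2.3. Trajectories under large gains

For a gain of size $\Lambda$, Gronwall's lemma allows growth of order $e^{C\Lambda}$. The sign condition (2.5) reduces this to $e^{C\sqrt\Lambda}$. In this subsection $\mathcal A$ is any generator, and time-dependent coefficients are strongly continuous.

**Lemma 2.2.** *Let $|e^{\mathcal At}|\le Me^{\omega t}$ with $\omega\ge0$, and let $\operatorname{ran}B\subset\mathcal D(\mathcal A)$. Let $\beta>0$ and $\Lambda e^{-\beta t_1}\ge1$. Suppose that, on $[0,t_1]$,*
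$$
\dot y=\mathcal Ay+Bu,\qquad u=-K(t)y+f(t),\qquad |y(0)|\le1,
$$
*where $|K(t)|,|f(t)|\le\Lambda e^{-\beta t}$ and $\langle K(t)Ba,a\rangle\ge0$ for all $a$. Then*
$$
\|u\|^2+[y]_{t_1}^2\le e^{C\sqrt\Lambda},
$$
*where $C$ depends only on $M,\omega,\beta$ and on bounds for $|B|$ and $|\mathcal AB|$.*

*Proof.* Put $\kappa(t)=\Lambda e^{-\beta t}\ge1$, $q(t)=\int_0^tu\,ds$, and $w=y-Bq$. Then
$$
\dot q=-KBq-Kw+f,\qquad w(t)=e^{\mathcal At}y(0)+\int_0^te^{\mathcal A(t-s)}\mathcal ABq(s)\,ds.
$$
The term $-KBq$ does not increase $|q|$. Therefore $|q|\le X$ and $|w|\le Y$, where
$$
X(t)=\int_0^t\kappa(|w|+1)\,ds,\qquad Y(t)=Me^{\omega t}\Big(1+|\mathcal AB|\int_0^te^{-\omega s}X\,ds\Big)\ge1.
$$
We have $\dot X\le2\kappa Y$ and $\dot Y=\omega Y+M|\mathcal AB|X$. Since $\kappa$ decreases, $Z=X+\sqrt\kappa\,Y$ satisfies $\dot Z\le C\sqrt\kappa\,Z$. Consequently
$$
|y|\le CZ\le C\sqrt\Lambda\,e^{C\sqrt\Lambda}.
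$$
It remains to use $|u|\le\Lambda(|y|+1)$ and $t_1\le\beta^{-1}\log\Lambda$. ∎

The next lemma describes gains for which this growth is attained.

**Lemma 2.3.** *Let $\ell\in\mathcal D((\mathcal A^*)^2)$ satisfy $B^*\ell=0$, and put $a=B^*\mathcal A^*\ell$. Assume that $q_0=\langle\ell,y_\circ\rangle$ and $p_0=\langle\mathcal A^*\ell,y_\circ\rangle$ are not both zero. On $[0,1]$, let*
$$
\dot y=\mathcal Ay+B\big(G(t)y+\Lambda\langle\ell,y\rangle h(t)\big),\qquad y(0)=y_\circ,
$$
*where $|G(t)|,|h(t)|\le C_0$ and $\langle h(t),a\rangle\ge c_0>0$. Then*
$$
\int_0^1|y|^2dt\ge e^{c\sqrt\Lambda}\qquad\text{for }\Lambda\ge\Lambda_0,
$$
*where $c$ and $\Lambda_0$ depend on $G,h$ only through $c_0,C_0$. If $\dim H<\infty$, the conclusion holds uniformly when $\mathcal A$ is replaced in the differential equation by any sufficiently close matrix.*

*Proof.* Replacing $y$ by $-y$ if necessary, we assume that $q_0>0$, or that $q_0=0<p_0$. The function $q=\langle\ell,y\rangle$ satisfies $\dot q(0)=p_0$ and
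$$
\ddot q=\langle(\mathcal A^*)^2\ell,y\rangle+\langle a,Gy\rangle+\Lambda\langle a,h\rangle q.
$$
It is positive for small $t>0$. As long as it stays positive, $I(t)=\Lambda\int_0^tq\,ds$ increases, and Gronwall's lemma gives $|y(t)|\le C(1+I(t))$. Hence
$$
\dot q(t)\ge p_0+c_0I(t)-C't(1+I(t)).
$$

Fix $t_0\in(0,1]$ with $C't_0\le c_0/2$. If $q_0=0$, require also $C't_0\le p_0/2$. Put $p_1=p_0-C't_0$ and $k^2=c_0\Lambda/2$. For $t\le t_0$, and as long as $q$ stays positive, we have $\dot q\ge p_1+k^2\int_0^tq\,ds$. Integrating and iterating this inequality gives, for large $k$,
$$
q(t)\ge q_0\cosh kt+\frac{p_1}k\sinh kt\ge\frac ck\sinh kt.
$$
Thus $q$ cannot reach zero in $(0,t_0]$, and the estimate follows. For the last assertion, note that $q_0$ does not depend on $\mathcal A$, that $a$ and $p_0$ are continuous in $\mathcal A$, and that $C'$ is locally bounded. ∎

## 3. Excess cost in terms of the horizon and the uncertainty

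We fix a nominal generator $\mathcal A$ and make the following assumption in this section.

**Assumption 3.1.**

(a) The pair $(\mathcal A,B)$ is exponentially stabilizable, $\operatorname{ran}B\subset\mathcal D(\mathcal A)$, and $|e^{\mathcal At}|\le M_0e^{\omega t}$ with $\omega>0$.

(b) The operator $\mathcal A$ has an isolated, algebraically simple eigenvalue $\lambda\in\mathbb C$ with $\operatorname{Re}\lambda=\omega$.

(c) The map $(a,a')\mapsto Ba+\mathcal ABa'$ is injective on $U\times U$.

For a single nonzero actuator, (c) says that the actuator is not an eigenvector of $\mathcal A$.

Let $\mathcal P$ be the real spectral projection associated with $\{\lambda,\bar\lambda\}$, and let $E$ be its range. Fix $M\ge2M_0(1+|\mathcal P|)$. We take the perturbation itself as the parameter:
$$
\mathcal A_\sigma=\mathcal A+\sigma,\qquad \mathfrak S_\delta=\big\{\sigma\in\mathcal L(H)\ \big|\ |\sigma|\le\delta,\ \ |e^{\mathcal A_\sigma t}|\le Me^{\omega t}\text{ for all }t\ge0\big\}.
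$$
The quantity to be estimated is
$$
\mathcal R_N(\delta,T)=\sup\big\{R_T\ \big|\ \varSigma\in\mathfrak S_\delta^N,\ \sigma\in\mathfrak S_\delta,\ |y_\circ|^2+[g]_T^2\le1\big\}.
$$
We write $\eta_\tau=\delta e^{\omega\tau}$ and $\eta=\eta_T$. Throughout, $0<\delta\le\delta_0$, where $\delta_0$ will be decreased finitely many times. All constants are independent of $\delta$, $N$, and the horizon.

We use the following standard consequence of stabilizability [1, Part V, Ch. 1]. The minimum of $\int_0^\infty(|x|^2+|u|^2)\,dt$ for the nominal system is a bounded quadratic form $V^\infty$ of the initial state. It is attained by a bounded feedback $u=-K_\infty x$, and $\mathcal A_c=\mathcal A-BK_\infty$ generates an exponentially stable semigroup.

### 3.1. Comparing optimal costs

We first collect estimates for single systems.

**Lemma 3.2.** *For $|\sigma|,|\sigma'|\le\delta\le\delta_0$ the following hold.*

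*(i) The values and minimizers for a datum $\zeta$ satisfy*
$$
V_\sigma^\tau(\zeta)\le C|\zeta|^2,\qquad |V_\sigma^\tau(\zeta)-V_{\sigma'}^\tau(\zeta)|\le C\delta|\zeta|^2,\qquad \|u_\sigma-u_{\sigma'}\|+[y_\sigma-y_{\sigma'}]_\tau\le C\delta|\zeta|.
$$

*(ii) The evolution operator of $\mathcal A_\sigma-BK_\sigma(\tau-t)$ satisfies $|\Phi_\sigma(t,s)|\le Ce^{-c(t-s)}$ for $0\le s\le t\le\tau$.*

*(iii) On $[0,T]$, we have $\|f_\sigma\|\le C[g]_T$ and $\|f_\sigma-f_{\sigma'}\|\le C\delta[g]_T$.*

*(iv) If $x(t)=e^{\mathcal A_ct}z$, then $\|K_\infty x\|^2+[x]_\tau^2-V_0^\tau(z)\to0$ as $\tau\to\infty$.*

*Proof.* For small $\delta_0$, the semigroups generated by $\mathcal A_c+\sigma$ are uniformly exponentially stable. Substituting $u=-K_\infty y+v$, we write
$$
(u,y-g)=\mathcal L_\sigma v+\mathcal N_\sigma\zeta
$$
in the Hilbert space with squared norm $\|\cdot\|^2+[\cdot]_\tau^2$. By Duhamel's formula and Young's inequality, $\mathcal L_\sigma$ and $\mathcal N_\sigma$ are bounded and Lipschitz in $\sigma$, uniformly in $\tau$. Moreover $\mathcal L_\sigma^*\mathcal L_\sigma\ge c$, because $v=u+K_\infty y$. The formula $v=-(\mathcal L_\sigma^*\mathcal L_\sigma)^{-1}\mathcal L_\sigma^*\mathcal N_\sigma\zeta$ for the minimizer gives (i). By polarization, $|K_\sigma|\le C$ and $|K_\sigma-K_{\sigma'}|\le C\delta$.

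Along an optimal trajectory with $g=0$, the remaining cost $W(t)=V_\sigma^{\tau-t}(y(t))$ satisfies $\dot W\le-|y|^2\le-cW$. Since the gains are bounded, $\Phi_\sigma(t,s)$ is bounded for $t-s\le1$. Thus $|y(t+1)|^2\le C\int_t^{t+1}|y|^2ds\le CW(t)$, which proves (ii).

By (2.3), with $z=0$ and $u=0$,
$$
\langle f_\sigma(t),a\rangle=[\Phi_\sigma(t+\cdot,t)Ba,\ g(t+\cdot)]_{T-t}.
$$
Duhamel's formula gives $|\Phi_\sigma(t,s)-\Phi_{\sigma'}(t,s)|\le C\delta e^{-c(t-s)}$. Now (iii) follows from Young's inequality.

In (iv), the sum of the first two terms is at least $V_0^\tau(z)$ and tends to $V^\infty(z)$. Continuing the finite-horizon minimizer by the feedback $-K_\infty$ and using (ii), we obtain $V^\infty(z)\le V_0^\tau(z)+Ce^{-c\tau}|z|^2$. This proves (iv). ∎

**Lemma 3.3.** *For $\varSigma\in\mathfrak S_\delta^N$ and $\sigma\in\mathfrak S_\delta$, there holds*
$$
0\le V_\varSigma^\tau(\zeta)-\operatorname{av}V_{\sigma_i}^\tau(\zeta)\le C\eta_\tau^2|\zeta|^2. \tag{3.1}
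$$
*Furthermore,*
$$
|K_\varSigma(\tau)-K_\sigma(\tau)|\le C(\delta+\eta_\tau^2),\qquad \|f_\varSigma-f_\sigma\|\le C(\delta+\eta^2)[g]_T, \tag{3.2}
$$
$$
|K_\varSigma(\tau)|\le C(1+\eta_\tau),\qquad |f_\varSigma(t)|\le C[g]_T. \tag{3.3}
$$

*Proof.* A common input cannot do better than separate inputs, which gives the first inequality in (3.1).

For the second, apply the nominal optimal input $u_0$ to every member. By (2.2), the cost of member $i$ exceeds its optimum by $\|u_0-u_{\sigma_i}\|^2+[w_i]_\tau^2$, where $w_i$ is its response to $u_0-u_{\sigma_i}$ from the zero state. The growth bound and Lemma 3.2(i) give
$$
[w_i]_\tau\le Ce^{\omega\tau}\|u_0-u_{\sigma_i}\|\le C\eta_\tau|\zeta|.
$$
This proves (3.1). Polarizing it, and using (2.4), Lemma 3.2, and $\int_0^T\eta_\tau^4\,d\tau\le C\eta^4$, we obtain (3.2).

Next we verify (2.7). With $\mathcal G=\mathcal A_c+\sigma_i$, a solution $w$ as in Lemma 2.1 satisfies
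$$
\mathcal Gw(t)=\int_0^te^{\mathcal G(t-s)}\mathcal GB\big(v+K_\infty w\big)(s)\,ds.
$$
Uniform exponential stability gives (2.7), and so $\operatorname{av}[x_i^a]_\tau^2\le C|a|^2$. We also have $\|u^a\|\le C(1+\eta_\tau)|a|$, by (3.1).

In (2.3), take $g=0$ and $u=u_0$. Then $\|u_0\|\le C|z|$, and the first part of the proof gives $\operatorname{av}[y_i]_\tau^2\le C(1+\eta_\tau)^2|z|^2$. Each of the two products in (2.3) therefore has only one factor of size $1+\eta_\tau$. This proves the first bound in (3.3). The second follows from (2.3) with $z=0$ and $u=0$. ∎

### 3.2. An upper bound for the excess cost

**Theorem 3.4.** *For $\delta\le\delta_0$, $T>0$, and $N\ge1$, there holds*
$$
\mathcal R_N(\delta,T)\le C\big(\delta^2+\eta^4e^{C\sqrt\eta}\big),\qquad \mathcal R_1(\delta,T)\le C\delta^2 .
$$

*Proof.* By (3.2) and Lemma 3.2(ii), there is $\eta_0\in(0,1]$ such that the evolution operator of $\mathcal A_\sigma-BK_\varSigma(T-t)$ decays exponentially, with uniform constants, whenever $\eta\le\eta_0$. In that case (3.2) and Lemma 3.2(iii) give $\|y\|\le C|\zeta|$, where $\zeta=(y_\circ,g)$. By (2.6) and (3.2),
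$$
R_T\le C(\delta+\eta^2)^2|\zeta|^2. \tag{3.4}
$$
For $N=1$ the gap in (3.1) vanishes, and the same argument gives $R_T\le C\delta^2|\zeta|^2$ for every $T$.

Now let $\eta>\eta_0>\delta_0$ and $|\zeta|\le1$. Define $t_1\in(0,T)$ by $\eta e^{-\omega t_1}=\eta_0$. By (2.5) and (3.3), Lemma 2.2 applies on $[0,t_1]$ with $\beta=\omega$ and $\Lambda=C\eta/\eta_0$. Hence both $|y(t_1)|^2$ and the cost accumulated up to $t_1$ are at most $e^{C\sqrt\eta}$.

On $[t_1,T]$, the feedback is the one for the horizon $T-t_1$. By (3.4) and Lemma 3.2(i), the remaining cost is at most $C(1+|y(t_1)|^2)$. Since $\eta>\eta_0$, the claim follows. ∎

### 3.3. Ensembles with nearly equal eigenvalues

We construct two systems whose dominant eigenvalues differ by $\varepsilon$ and whose coordinates differ by a rank-one term of size $\rho$. Controlling both with one input will force a gain of size $\rho/\varepsilon$. Assumption 3.1(c) is not used in this subsection.

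On $E$, the semigroup extends to a group, and $|e^{\mathcal At}d|$ is comparable to $e^{\omega t}|d|$ for all $t\in\mathbb R$. Define
$$
\Gamma z=\int_0^\infty e^{-\mathcal As}\mathcal Pe^{\mathcal A_cs}z\,ds\in E.
$$
Differentiating the integrand gives $\mathcal A\Gamma-\Gamma\mathcal A_c=\mathcal P$ on $\mathcal D(\mathcal A)$. If $\Gamma B$ were zero, the identity on $E$ would be a commutator, which is impossible by taking traces. Thus $\Gamma B\ne0$.

Choose any $a\in U$ and $\ell\in\mathcal D(\mathcal A^*)$ such that
$$
b:=Ba,\qquad r:=\Gamma b\ne0,\qquad B^*\ell=0. \tag{3.5}
$$
For $\rho\ge0$ and $\varepsilon>0$, with $\gamma:=\rho+\varepsilon$ small, set
$$
S=\mathbf 1+\rho\langle\ell,\cdot\rangle r,\qquad \mathcal A_{\sigma'}=S^{-1}(\mathcal A-\varepsilon\mathcal P)S.
$$
Then $SB=B$, the operators $S^{\pm1}$ preserve $\mathcal D(\mathcal A)$, and
$$
\sigma'=S^{-1}\big(\rho\langle\ell,\cdot\rangle\mathcal Ar-\rho\langle\mathcal A^*\ell,\cdot\rangle r-\varepsilon\mathcal PS\big).
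$$
Also $e^{(\mathcal A-\varepsilon\mathcal P)t}=e^{\mathcal At}\big(\mathbf 1-(1-e^{-\varepsilon t})\mathcal P\big)$. For small $\gamma$ we have $|S||S^{-1}|\le2$, and hence
$$
\sigma'\in\mathfrak S_{C_2\gamma} \tag{3.6}
$$
with a constant $C_2\ge1$.

For $N\ge2$, let $\varSigma(\rho,\varepsilon)$ consist of $\lfloor N/2\rfloor$ copies of $\sigma'$, the other members being $0$. The proportion $\alpha$ of copies of $\sigma'$ lies in $[\frac13,\frac12]$.

**Lemma 3.5.** *There are $\gamma_0,\tau_0>0$ with the following property. If $\gamma\le\gamma_0$, $\tau\ge\tau_0$, and $\theta:=\varepsilon e^{(\omega-\varepsilon)\tau}\le1$, then $\varSigma=\varSigma(\rho,\varepsilon)$ satisfies*
$$
\big(V_\varSigma^\tau(b)-\operatorname{av}V_{\sigma_i}^\tau(b)\big)^{1/2}\ge c\theta-C\gamma \tag{3.7}
$$
*and*
$$
-K_\varSigma(\tau)z=G_\tau z+\frac\rho\varepsilon\langle\ell,z\rangle h_\tau,\qquad |G_\tau|,|h_\tau|\le C. \tag{3.8}
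$$
*If moreover $\theta\ge e^{-\omega}/2$, then $\langle h_\tau,a\rangle\ge c$.*

*Proof.* We take $\gamma_0\le\omega/2$. For $(z,d_0)\in H\times E$ and an input $u$, let
$$
\dot x=\mathcal Ax+Bu,\quad x(0)=z,\qquad \dot d=(\mathcal A-\varepsilon)d+\mathcal Px,\quad d(0)=d_0.
$$
Then $x'=S^{-1}(x-\varepsilon d)$ solves $\dot x'=\mathcal A_{\sigma'}x'+Bu$, and
$$
d(t)=e^{(\mathcal A-\varepsilon)t}\Big(d_0+\int_0^te^{-(\mathcal A-\varepsilon)s}\mathcal Px(s)\,ds\Big). \tag{3.9}
$$
Introduce the quadratic forms
$$
W(z,d_0)=\min_u\big\{\|u\|^2+(1-\alpha)[x]_\tau^2+\alpha[x']_\tau^2\big\},
$$
$$
\Delta(z,d_0)=W(z,d_0)-(1-\alpha)V_0^\tau(z)-\alpha V_{\sigma'}^\tau\big(S^{-1}(z-\varepsilon d_0)\big).
$$
For the input $u=-K_\infty x$, formula (3.9) gives $[\varepsilon d]_\tau\le C\theta(|z|+|d_0|)$. Therefore
$$
0\le\Delta(z,d_0)\le W(z,d_0)\le C(|z|^2+|d_0|^2). \tag{3.10}
$$

*Step 1: the form of the gain.* We have $x'(0)=z$ exactly when $d_0=-\frac\rho\varepsilon\langle\ell,z\rangle r$, and then $W(z,d_0)=V_\varSigma^\tau(z)$. This $d_0$ vanishes for $z\in\operatorname{ran}B$. Thus (2.4) and (3.10) give (3.8), with
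$$
\langle G_\tau z,a'\rangle=-W\big((Ba',0);(z,0)\big),\qquad \langle h_\tau,a'\rangle=W\big((Ba',0);(0,r)\big).
$$

*Step 2: the gap at $(b,0)$.* The left side of (3.7) is $D:=\Delta(b,0)^{1/2}$. Let $(x,x',d)$ correspond to the minimizer for $(b,0)$. Let $x_*$ and $x_*'$ be the separately optimal trajectories from $b$ for the parameters $0$ and $\sigma'$. By (2.2) and Lemma 3.2(i),
$$
[x-x_*]_\tau+[x'-x_*']_\tau\le CD,\qquad [x_*-x_*']_\tau\le C\gamma.
$$
We have $\varepsilon d=x-Sx'$, and $|x'(\tau)|\le C$ by (3.10). It follows that
$$
|\varepsilon d(\tau)|\le CD+C\gamma.
$$

On the other hand, Lemma 3.2(iv) and (2.2) show that $[x_*-e^{\mathcal A_c\cdot}b]_\tau\to0$ as $\tau\to\infty$. The kernel in the integral in (3.9) is bounded by $Ce^{-\omega s/2}$. For small $\gamma_0$ and large $\tau_0$, that integral at $t=\tau$ is therefore within $|r|/2+CD$ of $r$. Hence
$$
|\varepsilon d(\tau)|\ge c\theta\big(|r|/2-CD\big).
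$$
As $\theta\le1$, the last two estimates give (3.7).

*Step 3: the gap at $(b,-r)$.* Use the input $u=-K_\infty x$, so that $x(t)=e^{\mathcal A_ct}b$. Then
$$
r_\varepsilon:=\int_0^\infty e^{-(\mathcal A-\varepsilon)s}\mathcal Px(s)\,ds=r+O(\varepsilon),
$$
and (3.9) becomes
$$
d(t)=e^{(\mathcal A-\varepsilon)t}(r_\varepsilon-r)-\int_t^\infty e^{(\mathcal A-\varepsilon)(t-s)}\mathcal Px(s)\,ds.
$$
Thus $[\varepsilon d]_\tau\le C\varepsilon$ and $[x'-x]_\tau\le C\gamma$. By Lemma 3.2(i) and (iv), $\Delta(b,-r)\to0$ as $\gamma\to0$ and $\tau\to\infty$, uniformly for $\theta\le1$.

*Step 4: the sign.* Since $(0,r)=(b,0)-(b,-r)$, we find
$$
\langle h_\tau,a\rangle=\Delta\big((b,0);(0,r)\big)+O(\varepsilon)=D^2-\Delta\big((b,0);(b,-r)\big)+O(\varepsilon).
$$
By the Cauchy–Schwarz inequality and (3.10), the mixed term on the right is at most $C\Delta(b,-r)^{1/2}$ in modulus. If $\theta\ge e^{-\omega}/2$, Steps 2 and 3 give $\langle h_\tau,a\rangle\ge c$, after decreasing $\gamma_0$ and increasing $\tau_0$. ∎

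### 3.4. A lower bound for the excess cost

**Theorem 3.6.** *For $\delta\le\delta_0$, $T\ge1$, and $N\ge2$, there holds*
$$
\mathcal R_N(\delta,T)\ge c\big(\delta^2+\eta^4e^{c\sqrt\eta}\big),\qquad \mathcal R_1(\delta,T)\ge c\delta^2.
$$
*These bounds already hold for $g=0$ and one fixed initial state in $\operatorname{ran}B$.*

*Proof.* Choose $a$ as in (3.5), normalized so that $|b|=1$. By Assumption 3.1(c), the map $\ell\mapsto(B^*\ell,(\mathcal AB)^*\ell)$ is onto the finite-dimensional space $U\times U$. So is its restriction to the dense subspace $\mathcal D((\mathcal A^*)^2)$. We choose $\ell$ in this subspace with $B^*\ell=0$ and $B^*\mathcal A^*\ell=a$. We take $y_\circ=b$ and $g=0$.

*Step 1: large $\eta$.* Suppose $\eta\ge2C_2$, and put
$$
\rho=\frac\delta{2C_2},\qquad \varepsilon=e^{-\omega T}\le\rho,\qquad \varSigma=\varSigma(\rho,\varepsilon),\qquad\sigma=0.
$$
By (3.6), $\varSigma\in\mathfrak S_\delta^N$. Since $e^{\omega T}\ge1/\delta_0$, the horizon is large when $\delta_0$ is small. All hypotheses of Lemma 3.5, including $\theta\in[e^{-\omega}/2,1]$, then hold for $\tau\in[T-1,T]$.

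Lemma 2.3 applies with $\Lambda=\rho/\varepsilon=\eta/(2C_2)$, $q_0=0$, and $p_0=|a|^2$. The optimal cost is bounded. Hence there is $\eta_1\ge2C_2$ such that $R_T\ge\eta^4e^{c\sqrt\eta}$ for $\eta\ge\eta_1$.

*Step 2: from gain error to excess cost.* Suppose that, for some $\kappa\in(0,C_3]$ and all $\tau\in[T-\frac12,T]$,
$$
V_\varSigma^\tau(b)-V_\sigma^\tau(b)\ge\kappa,\qquad |K_\varSigma(\tau)-K_\sigma(\tau)|\le C_3\kappa. \tag{3.11}
$$
The gains are then bounded and $b\in\mathcal D(\mathcal A)$, so $|y(t)-b|\le Ct$ for $t\le\frac12$. By (2.5),
$$
\big\langle(K_\varSigma-K_\sigma)(T-t)\,y(t),a\big\rangle\ge\kappa-C\kappa t.
$$
Thus (2.6) gives $R_T\ge c\kappa^2$, with $c$ depending on $C_3$.

*Step 3: the term $\delta^2$.* For any $N\ge1$, take $\varSigma=(0,\dots,0)$ and $\sigma=-\delta\mathbf 1\in\mathfrak S_\delta$. If $(x,u)$ is the nominal optimal pair from $b$, then $e^{-\delta t}(x,u)$ is admissible for $\mathcal A_\sigma$. Since $|x(t)|\ge\frac12$ on a fixed initial interval, for $\tau\ge\frac12$ we have
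$$
V_0^\tau(b)-V_\sigma^\tau(b)\ge\int_0^\tau(1-e^{-2\delta t})|x|^2dt\ge c\delta.
$$
By Lemma 3.2(i), (3.11) holds with $\kappa=c\delta$. Hence $\mathcal R_N\ge c\delta^2$.

*Step 4: the term $\eta^4$.* Let $\eta\le\eta_1$. By Step 3, we may assume $\eta^2\ge C_4\delta$, with a large constant $C_4\ge1$. Then $e^{2\omega T}\ge1/\delta_0$, so $T$ is large and $\delta/\eta$ is small.

Take $\varepsilon=\delta/\eta_1$, $\varSigma=\varSigma(0,\varepsilon)\in\mathfrak S_\delta^N$, and $\sigma=0$. We have $\varepsilon e^{\omega T}=\eta/\eta_1\le1$, and hence $\varepsilon T\le1/\omega$. Thus $c\eta\le\theta\le1$ for $\tau\in[T-\frac12,T]$. By (3.7) and Lemma 3.2(i),
$$
V_\varSigma^\tau(b)-V_0^\tau(b)\ge c\eta^2-C\delta\ge\frac c2\eta^2,
$$
if $C_4$ is large enough. Together with (3.2), this gives (3.11) with $\kappa=c\eta^2/2$. Therefore $R_T\ge c\eta^4$.

Steps 1, 3, and 4 together prove the theorem. ∎

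Combining Theorems 3.4 and 3.6, we obtain the main result.

**Corollary 3.7.** *Under Assumption 3.1, there are $c,C,\delta_0>0$, depending only on $\mathcal A$, $B$, and $M$, such that (1.2) holds for all $0<\delta\le\delta_0$, $T\ge1$, and $N\ge2$. Along any sequence of such triples,*
$$
\mathcal R_N\to0\iff\delta e^{\omega T}\to0,\qquad\qquad \mathcal R_N=O(\delta^2)\iff\delta=O(e^{-2\omega T}).
$$

### 3.5. Remarks

Assumption 3.1 holds for every controllable single-input system of dimension at least two whose rightmost eigenvalues are simple and have positive real part. It also holds for $\mathcal A=\partial_s^2+\omega$ on $(0,1)$, with Neumann conditions and $0<\omega<\pi^2$, and one nonconstant actuator in $\mathcal D(\mathcal A)$ with nonzero mean.

If $\mathcal A$ satisfies the parabolic hypotheses of [7], then so does the family $\mathcal A+\sigma$, $\sigma\in\mathfrak S_\delta$. Both perturbation norms used there are then $O(\delta)$. Theorem 3.6 therefore limits any improvement of [7, Cor. 3.5] within the setting of that paper. Our upper bound does not cover unbounded perturbations, actuators outside $\mathcal D(\mathcal A)$, or degenerate weights in the cost.

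## 4. Fixed and random training parameters

In this section $H$ is finite-dimensional and $g=0$.

### 4.1. A planar system

Consider
$$
\mathcal A_\sigma=\begin{bmatrix}1&\sigma\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad -1<\sigma<1. \tag{4.1}
$$
Each of these systems is controllable, and the zero input costs $O(e^{2T})$. They share the unstable eigenvalue $1$, as do the operators in the parabolic experiment of [7, Sect. 5.2].

**Theorem 4.1.** *For (4.1), fix any finite ensemble $\varSigma$ in $(-1,1)$ containing two distinct values, any true parameter $\sigma\in(-1,1)$, and any $y_\circ\ne0$. Put*
$$
\varsigma=\operatorname{av}\sigma_i^2,\qquad \mu=\Big(\frac{3-\sqrt{5-4\varsigma}}2\Big)^{1/2}\in(0,1).
$$
*Then there are $c,C>0$, depending on these data, such that for all sufficiently large $T$,*
$$
\exp\big(c\,e^{(1-\mu)T/2}\big)\le R_T\le\exp\big(C\,e^{(1-\mu)T/2}\big).
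$$

*Proof. Step 1: reduction of the extended system.* In the coordinates $q=y_1-y_2$ and $v=y_2$, we have
$$
\dot q=q+(1+\sigma)v,\qquad\dot v=u,\qquad |y|^2=q^2+2qv+2v^2.
$$
Let $m_j=\operatorname{av}(1+\sigma_i)^j$ and $\chi=1-m_1^2/m_2$. Then $0<m_1<2$ and $\chi>0$.

For a common initial state $z$ with coordinates $(q_0,v_0)$, let $\dot\xi=\xi+v$ and $\xi(0)=m_1q_0/m_2$. All members have the same $v$, and
$$
q_i=(1+\sigma_i)\xi+\Big(1-(1+\sigma_i)\frac{m_1}{m_2}\Big)q_0e^t.
$$
The mean squared norm of their states is therefore
$$
m_2\xi^2+2m_1\xi v+2v^2+2\chi q_0e^tv+\chi q_0^2e^{2t}. \tag{4.2}
$$

Let $\widetilde V^\tau$ be the optimal value for the system $\dot\xi=\xi+v$, $\dot v=u$, with running and terminal state weight $m_2\xi^2+2m_1\xi v+2v^2$. This system is controllable, so $\widetilde V^\tau$ is bounded uniformly in $\tau$. From now on, $(\xi,v)$ denotes its optimal trajectory from $(0,1)$, which corresponds to $z=B$. Polarizing (4.2) and using (2.3), we find
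$$
K_\varSigma(\tau)z=\widetilde V^\tau\big((0,1);(m_1q_0/m_2,v_0)\big)+\chi I(\tau)q_0,\qquad I(\tau)=\int_0^\tau e^tv\,dt+e^\tau v(\tau). \tag{4.3}
$$
We show that $e^{-(1-\mu)\tau}I(\tau)$ has a negative limit.

*Step 2: the optimality system.* We have $u=-p_2$, where
$$
-\dot p_1=p_1+m_2\xi+m_1v,\qquad p_1(\tau)=(m_2\xi+m_1v)(\tau),
$$
$$
-\dot p_2=p_1+m_1\xi+2v,\qquad p_2(\tau)=(m_1\xi+2v)(\tau).
$$
The exponential solutions of the differential equations are
$$
(\xi,v,p_1,p_2)=e^{st}\Big(1,\ s-1,\ -\frac{m_2+m_1(s-1)}{s+1},\ -s(s-1)\Big),\qquad s^4-3s^2+1+\varsigma=0.
$$
The four roots are $\pm\mu$ and $\pm\nu$, with $0<\mu<1<\nu<2$. Write
$$
\xi(t)=e^{-\mu\tau}\sum_s\frac{s+1}{s+2}\,c_se^{s(t-\tau)}.
$$
The initial conditions are $\xi(0)=0$ and $\dot\xi(0)=1$. The terminal conditions become
$$
\sum_sc_s\big(m_2+m_1(s-1)\big)=0,\qquad\sum_sc_s\phi(s)=0,\qquad \phi(s)=s^2-1+m_1\frac{s+1}{s+2}. \tag{4.4}
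$$

Regard these four equations as a linear system for $(c_{-\mu},\,e^{(\nu-\mu)\tau}c_{-\nu},\,c_\mu,\,c_\nu)$. As $\tau\to\infty$, its matrix converges to a block triangular one. The first block is invertible and gives
$$
c_{-\mu}=\frac{2-\mu}{(1-\mu)(\nu-\mu)}>0.
$$
The remaining equations are (4.4), summed over $s\in\{-\mu,\mu,\nu\}$.

*Step 3: the sign.* In the limit system, put $I_\infty=\sum_sc_s(s-1)$. Let $L$ be the affine interpolant of $\phi$ at $\mu$ and $\nu$, with slope $L'$. The first equation in (4.4) reads $\sum_sc_s=-(m_1/m_2)I_\infty$. The second then gives
$$
\Big(L'-\frac{m_1}{m_2}L(1)\Big)I_\infty=-c_{-\mu}\,(\phi-L)(-\mu). \tag{4.5}
$$
By divided differences,
$$
(\phi-L)(s)=(s-\mu)(s-\nu)\Big(1-\frac{m_1}{(2+s)(2+\mu)(2+\nu)}\Big).
$$
This is positive at $s=-\mu$, because $m_1<2$ and $(4-\mu^2)(2+\nu)>9$.

Next, $(1-\mu^2)(\nu^2-1)=1-\varsigma=2m_1-m_2<2m_1$. Hence $(1-\mu)(\nu-1)<m_1$, and
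$$
L(1)\le\tfrac23m_1+(1-\mu)(\nu-1)<2m_1.
$$
Since $m_1^2\le m_2$ and $(\mu+\nu)^2=3+2\sqrt{1+\varsigma}>5$, we obtain
$$
L'>\mu+\nu>2>\frac{m_1}{m_2}L(1).
$$
Thus (4.5) gives $I_\infty<0$. With $c_{-\mu}=0$, the same equations force $I_\infty=0$ and $c_\mu+c_\nu=0$, hence $c_\mu=c_\nu=0$. So the second block is invertible too, and the four unknowns converge as $\tau\to\infty$.

Direct integration gives
$$
I(\tau)=e^{(1-\mu)\tau}\sum_sc_s(s-1)-\sum_s\frac{s-1}{s+2}\,c_se^{-(\mu+s)\tau}.
$$
The last sum is bounded, so $e^{-(1-\mu)\tau}I(\tau)\to I_\infty<0$.

*Step 4: the closed loop.* Take $\ell=(1,-1)^\top$. Then $B^*\ell=0$ and $B^*\mathcal A_\sigma^*\ell=1+\sigma>0$. The vectors $\ell$ and $\mathcal A_\sigma^*\ell=(1,\sigma)^\top$ are independent, so they are not both orthogonal to $y_\circ$.

By (4.3), for large $T$, Lemma 2.3 applies with $\Lambda=e^{(1-\mu)T}$ and $h(t)=-\chi I(T-t)/\Lambda$. The optimal cost is bounded in $T$, and the lower bound follows. Formula (4.3) also gives $|K_\varSigma(\tau)|\le Ce^{(1-\mu)\tau}$ for all $\tau\ge0$, so Lemma 2.2 gives the upper bound. ∎

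### 4.2. Random training parameters

Let $H=\mathbb R^n$, and let $\mathcal O\subset\mathbb R^{n\times n}$ be bounded and open. Consider a probability density that is positive and continuous on $\mathcal O$ and zero outside. The true matrix and the $N$ training matrices are drawn independently from it. Put
$$
\bar\omega=\sup\{\operatorname{Re}\lambda\mid\lambda\text{ is an eigenvalue of a matrix in }\mathcal O\}.
$$

**Theorem 4.2.** *Assume that $0<\operatorname{rank}B<n$, $\bar\omega>0$, and $y_\circ\ne0$. Let $N=N_T\ge2$ satisfy $\limsup_{T\to\infty}T^{-1}\log N_T<\bar\omega/2$. Then*
$$
\lim_{T\to\infty}\frac1T\log\log\mathbb E R_T=\frac{\bar\omega}2 .
$$

*Proof. Upper bound.* Let $\omega>\bar\omega$. By compactness and Cauchy's integral formula, there is $M$ with $|e^{\mathcal At}|\le Me^{\omega t}$ for all $\mathcal A\in\overline{\mathcal O}$. Condition (2.7) holds because $\mathcal O$ is bounded. Lemma 2.1 and (2.3), with $u=0$, give $|K_\varSigma(\tau)|\le Ce^{\omega\tau}$, uniformly in $\varSigma$ and $N$. By Lemma 2.2, $R_T\le\exp(Ce^{\omega T/2})$ for every realization. Now let $\omega$ decrease to $\bar\omega$.

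*Lower bound.* The matrices $\mathcal A$ with simple eigenvalues and with $(\mathcal A,B)$ controllable are dense. Choose one in $\mathcal O$ whose spectral abscissa $\omega>0$ is close to $\bar\omega$, so that $\limsup T^{-1}\log N_T<\omega/2$. It satisfies Assumption 3.1(a) and (b), and Section 3.3 applies.

Choose $\ell\ne0$ with $B^*\ell=0$. As $\widehat{\mathcal A}$ ranges over $\mathcal O$, the vector $\widehat{\mathcal A}^*\ell$ ranges over a nonempty open set. Since $\Gamma BB^*\ne0$ and $y_\circ\ne0$, we can fix $\widehat{\mathcal A}\in\mathcal O$ with
$$
a:=B^*\widehat{\mathcal A}^*\ell,\qquad \Gamma Ba\ne0,\qquad\langle\widehat{\mathcal A}^*\ell,y_\circ\rangle\ne0.
$$
Use these $a$ and $\ell$ in (3.5). Fix $\rho\in(0,\gamma_0/2]$ so small that the closed ball of radius $3C_2\rho$ about $\mathcal A$ lies in $\mathcal O$, and put $\varepsilon=e^{-\omega T}$. For large $T$, all conclusions of Lemma 3.5 hold for $\varSigma(\rho,\varepsilon)$ and $\tau\in[T-1,T]$.

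We next perturb this ensemble. For any ensemble in $\mathcal O$ and any horizon $\tau\le T$, with $T\ge1$, comparison with the zero input shows that the optimal input from $z$ has norm at most $e^{CT}|z|$. Apply this input to a second ensemble in $\mathcal O$, whose members differ from those of the first by at most $\kappa$. By Duhamel's formula, the cost changes by at most $\kappa e^{CT}|z|^2$. Exchanging the two ensembles and polarizing, we see that their gains differ by at most $\kappa e^{C_5T}$, with $C_5>0$ independent of $N$.

Consider the event that the true matrix lies in a small fixed ball about $\widehat{\mathcal A}$, and that each training matrix lies within $e^{-C_5T}$ of the corresponding matrix of $\varSigma(\rho,\varepsilon)$. For large $T$, its probability is at least $e^{-CN_TT}$.

On this event, (3.8) holds with the same $h_\tau$ and with $G_\tau$ changed by at most one in norm. Lemma 2.3, applied at $\widehat{\mathcal A}$ with $\Lambda=\rho e^{\omega T}$, shows that the closed-loop cost is at least $\exp(ce^{\omega T/2})$. The optimal cost is at most $e^{CT}$, and $R_T\ge0$ for every realization. Hence, for large $T$,
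$$
\mathbb E R_T\ge\tfrac12\exp\big(ce^{\omega T/2}-CN_TT\big).
$$
Since $N_TT=o(e^{\omega T/2})$ and $\omega$ can be taken arbitrarily close to $\bar\omega$, the proof is complete. ∎

### 4.3. Remarks

In Theorem 4.2, the set $\mathcal O$ may be an arbitrarily small ball, and the extended system is almost surely controllable. The lower bound comes from a rare event, and no claim is made about a typical sample.

The condition $\operatorname{rank}B<n$ cannot be dropped. We have $K_\varSigma=B^*P$ with $P=\mathcal E^*\boldsymbol\Pi_\varSigma\mathcal E\ge0$. If $B$ is onto, the feedback term therefore does not increase $\langle(BB^*)^{-1}y,y\rangle$. The state, the gain, and the cost then grow at most exponentially in $T$.

The results of this section are asymptotic in $T$. They are compatible with the good performance reported in [7] for $T=5$.
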